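\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\f}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Integration by parts for spectral fractional operators with rough domains and coefficients, and boundary control of the structurally damped beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=-\dv(a\nabla)$ be a real, symmetric, uniformly elliptic operator with Neumann conditions on a bounded open set $\Om\subset\R^d$, and let $\al\in(0,1)$. We prove an integration by parts formula for the principal value form of $A^\al$, acting on Lipschitz functions $u$ that need not satisfy any boundary condition. The formula was known for the Laplacian on an interval. For $\al\le1/2$ we make no further assumption. For $\al>1/2$ we assume that $\dist(\cdot,\pa\Om)^{1-2\al}$ is locally integrable in $\R^d$, and that $a$ and $\nabla u$ have $2\al-1$ derivatives in $L^1$. The condition on $\Om$ is necessary for the Laplacian on sets with interior and exterior corkscrews, and the exponent $2\al-1$ cannot be lowered. A weighted Dirichlet version follows.

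We then consider the beam equation $u_{tt}+A^2u+\rho A^\al u_t=0$ on $(0,\pi)$, assuming when $\al<1/2$ that $a$ has $L^1$ modulus of continuity $o(r^{1-2\al})$. It is null-controllable by a shear control, or by a Neumann control for data of mean zero, exactly when $\rho>0$ avoids an explicit discrete set.
\end{abstract}

\section{Introduction}

Let $\Om\subset\R^d$, $d\ge1$, be bounded and open, and put $\delta(x)=\dist(x,\pa\Om)$ for $x\in\R^d$. Let $a$ be a measurable, real symmetric matrix function on $\R^d$, with $\Lambda^{-1}I\le a\le\Lambda I$ and with $a=I$ outside a compact set. Let $\al\in(0,1)$. These assumptions are in force throughout.

The form $\int_\Om a\nabla u\cdot\nabla v$ defines the Neumann operator $A_N$ when its domain is $H^1(\Om)$, and the Dirichlet operator $A_D$ when its domain is $H_0^1(\Om)$. Their heat kernels will be written $p_N,p_D$. The spectral powers of these operators describe structural damping in the equation
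\[
u_{tt}+A_j^2u+\rho A_j^\al u_t=0,\qquad j=N\text{ or }D,\quad\rho>0.
\]

When a control acts at the boundary, $u_t$ no longer satisfies the homogeneous boundary conditions, so the damping term has to be extended. We use the extension adopted in \cite{E,AE1,AE}. Set $c_\al=\al/\Gamma(1-\al)$ and
\[
J_j(x,y)=c_\al\int_0^\infty p_j(t,x,y)\frac{dt}{t^{1+\al}},\qquad
\kappa_j(x)=c_\al\int_0^\infty\Big(1-\int_\Om p_j(t,x,y)\,dy\Big)\frac{dt}{t^{1+\al}} .
\]
Note that $\kappa_N=0$. Define
\[
L^j_\ep u(x)=\int_{\Om\cap\{|x-y|\ge\ep\}}(u(x)-u(y))J_j(x,y)\,dy+\kappa_j(x)u(x),
\qquad \tilde A_j^\al u=\lim_{\ep\to0}L_\ep^ju .
\]
Weak solutions of the controlled equation are based on the formula
\begin{equation}\label{ibp}
\int_\Om \tilde A_j^\al u(x)\,w(x)\,dx=\int_\Om u(x)\,A_j^\al w(x)\,dx .
\end{equation}

Avdonin and Edward \cite[Theorem 2]{AE} proved that $\tilde A_N^\al u$ is continuous and integrable, and that \eqref{ibp} holds for $j=N$, when
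\[
\Om=(0,\pi),\qquad a=1,\qquad u\in H^3(0,\pi),\qquad w\in\Dom(A_N^{3/2}).
\]
Their proof uses an explicit series for $p_N$. They list variable coefficients and non-rectangular domains as open problems \cite[Section 6, B and E]{AE}. We treat both, and we find the critical regularity exponent for each of $\Om$, $a$ and $u$.

\subsection{Main Results}

For a function $F$ on $\R^d$, put
\[
\om_F(r)=\sup_{|h|\le r}\|F(\cdot+h)-F\|_{L^1(\R^d)},\qquad
[F]_\al=\int_0^1\om_F(r)\,r^{-2\al}\,dr .
\]
If $F\in L^1$ and $\al>1/2$, then $[F]_\al<\infty$ means that $F\in W^{2\al-1,1}(\R^d)$.

\begin{thm}\label{main}
Let $u$ be a compactly supported Lipschitz function on $\R^d$. If $\al>1/2$, assume in addition that
\begin{equation}\label{H}
\delta^{1-2\al}\in L^1_{\rm loc}(\R^d),\qquad [a]_\al<\infty,\qquad[\nabla u]_\al<\infty .
\end{equation}

A) As $\ep\to0$, $L^N_\ep u$ converges in $L^1(\Om)$, and also almost everywhere if $\al\ne1/2$. Formula \eqref{ibp} holds with $j=N$ for every bounded $w\in\Dom(A_N^\al)$.

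B) The functions $\delta L^D_\ep u$ converge in the same senses. Formula \eqref{ibp} holds with $j=D$ for every $w\in\Dom(A_D^\al)$ such that $w/\delta$ is bounded.
\end{thm}

The first condition in \eqref{H} holds if $\pa\Om$ has upper Minkowski dimension less than $d+1-2\al$. The other two hold if $a$ and $\nabla u$ have bounded variation, or are H\"older continuous with exponent greater than $2\al-1$. In particular, every Lipschitz domain and every coefficient of bounded variation are allowed, for all $\al\in(0,1)$.

For H\"older coefficients we can say more.

\begin{thm}\label{hold}
Let $a\in C^\gamma(\R^d)$, where $\max(0,2\al-1)<\gamma<1$.

A) If $u\in C^{1,\gamma}(\R^d)$ has compact support, then $L^N_\ep u$ converges at every point of $\Om$, and $\tilde A^\al_Nu\in C(\Om)$.

B) Let $\Om$ be a Lipschitz domain. Let $u\in L^2(\R^d)\cap W^{\sigma,1}(\R^d)$, where $\sigma=2\al$ if $\al\ne1/2$, and $\sigma\in(1,2)$ if $\al=1/2$. Then $L^N_\ep u$ converges in $L^1(\Om)$ and almost everywhere, and \eqref{ibp} holds with $j=N$ for every bounded $w\in\Dom(A_N^\al)$.
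\end{thm}

Theorem \ref{hold} contains \cite[Theorem 2]{AE}. The next result shows that the exponents in \eqref{H} are the right ones. We say that $\Om$ has \emph{two-sided corkscrews} if there are $c_0,r_0>0$ such that, for all $\xi\in\pa\Om$ and $0<r\le r_0$, each of $B(\xi,r)\cap\Om$ and $B(\xi,r)\setminus\overline\Om$ contains a ball of radius $c_0r$.

\begin{thm}\label{sharp}
Let $\al\in(1/2,1)$.

A) Let $a=I$, and let $\Om$ have two-sided corkscrews. Then $\tilde A_N^\al x_i\in L^1(\Om)$ for all the coordinate functions $x_1,\dots,x_d$ if and only if $\delta^{1-2\al}\in L^1_{\rm loc}(\R^d)$.

B) Let $\Om=(0,\pi)$ and let $u$ be Lipschitz. Suppose some $h\in L^1(0,\pi)$ satisfies $\int hw=\int uA_N^\al w$ for all eigenfunctions $w$ of $A_N$. Then $F=1_{(0,\pi)}au'$ satisfies $\om_F(r)=o(r^{2\al-1})$ as $r\to0$.
\end{thm}

\noindent{\bf Examples.} The von Koch snowflake has two-sided corkscrews, and $|\{\delta<r\}|\asymp r^{2-\log_34}$ for small $r$. For the Neumann Laplacian on this domain, the conclusion of Theorem \ref{main}A therefore holds for all smooth $u$ if and only if
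\[
\al<\tfrac12(3-\log_34)=0.869\ldots
\]

Next, for $\al>1/2$ and small $c>0$, let
\[
F(x)=1_{(0,\pi)}(x)\Big(1+c\sum_{k\ge1}2^{-k(2\al-1)}\cos2^kx\Big).
\]
Then $\om_F(2^{-k}\pi)\ge2|\int Fe^{-i2^kx}dx|=c\pi2^{-k(2\al-1)}$. By part B, the conclusion of Theorem \ref{main}A fails for $u=x$ and $a=F\in C^{2\al-1}(0,\pi)$. It also fails for $a=1$ and $u'=F$.

\medskip

We turn to the beam, so $\Om=(0,\pi)$. With $\mathcal A=-\pa_xa\pa_x$, consider
\begin{equation}\label{beam}
\begin{gathered}
u_{tt}+\mathcal A^2u+\rho\tilde A_N^\al u_t=0,\qquad u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1,\\
au_x=a(au_x)_{xx}=0\ \text{ at }x=0,\qquad au_x=f(t),\quad a(au_x)_{xx}=g(t)\ \text{ at }x=\pi .
\end{gathered}
\end{equation}
Let $0=\mu_0<\mu_1<\cdots$ be the eigenvalues of $A_N$, with real orthonormal eigenfunctions $\f_n$. For $s\in\R$, let $X^s$ be the space of series $\sum v_n\f_n$ with $\sum(1+\mu_n)^s|v_n|^2<\infty$.

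Multiply \eqref{beam} by $\f_n$ and apply \eqref{ibp} to the damping term. For a regular solution $u=\sum u_n(t)\f_n$, this gives
\begin{equation}\label{modes}
u_n''+\rho\mu_n^\al u_n'+\mu_n^2u_n=\f_n(\pi)(\mu_nf-g),\qquad u_n(0)=u_n^0,\quad u_n'(0)=u_n^1,\qquad n\ge0 .
\end{equation}
We take \eqref{modes} as the definition of the weak solution. Theorem \ref{main} justifies this definition when $\al\le1/2$ or $[a]_\al<\infty$. For other coefficients, \eqref{modes} amounts to reading the damping term spectrally.

\begin{thm}\label{wp}
Let $T,\rho>0$ and $u^0=u^1=0$. Let $s=\al-1/2$; if $a$ has bounded variation, one may take $s=\max(0,\al-1/2)$.

A) If $g=0$, then $f\mapsto u$ is bounded from $L^2(0,T)$ to $C([0,T];X^s)\cap C^1([0,T];X^{s-2})$.

B) If $f=0$, then $g\mapsto u$ is bounded from $L^2(0,T)$ to $C([0,T];X^{s+2})\cap C^1([0,T];X^{s})$.
\end{thm}

Let $\mathcal R$ be the set of the numbers
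\[
\rho_{mn}=\frac{\mu_n^2-\mu_m^2}{\sqrt{(\mu_n^\al-\mu_m^\al)(\mu_n^2\mu_m^\al-\mu_m^2\mu_n^\al)}},\qquad1\le m<n .
\]
We will see that $\rho_{mn}\ge2\mu_n^{1-\al}$, so $\mathcal R$ has finitely many points in each bounded interval. We call the system \emph{null-controllable} if all the data under consideration can be brought to $u(T)=u_t(T)=0$ by controls whose $L^2(0,T)$ norms are at most a constant times the norm of the data.

\begin{thm}\label{nc}
Let $T,\rho>0$ and $s\in\R$, and consider data in $X^s\times X^{s-2}$. If $\al<1/2$, assume that $\om_a(r)=o(r^{1-2\al})$ as $r\to0$.

A) (Neumann control) For $g=0$ and data with $u^0_0=u^1_0=0$, the system is null-controllable if and only if $\rho\notin\mathcal R$.

B) (Shear control) For $f=0$, it is null-controllable if and only if $\rho\notin\mathcal R$.

C) With both controls, it is null-controllable for every $\rho>0$.
\end{thm}

For $a=1$, Theorem \ref{wp} with $s=0$, and null-controllability in parts A and B with $\rho<2$, are in \cite{AE}.

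After a review of earlier work, Section 2 gives the estimates we need for heat kernels and frequencies. Theorems \ref{main}--\ref{sharp} are proved in Section 3, Theorem \ref{wp} in Section 4, and Theorem \ref{nc} in Section 5. Section 6 lists what remains open, and the appendix proves a spectral lemma.

\subsection{Literature review}

The kernels $J_D,\kappa_D$ come from Song and Vondra\v cek \cite{SV}; see also \cite{AD}. For the Dirichlet Laplacian, \eqref{ibp} was proved on rectangles by Edward \cite{E}. Avdonin and Edward \cite{AE1} proved it on $C^2$ domains for $\al<1/2$, the range in which the integral converges absolutely. Theorem \ref{main}B extends their identity to all $\al<1$. A different extension of $A_j^\al$ is studied in \cite{APR}.

For measurable coefficients on Lipschitz domains, Caffarelli and Stinga \cite{CS} represent the bilinear form of $A_j^\al$ by a double integral. That representation does not yield an integrable principal value, as Theorem \ref{sharp}B shows. For the regional fractional Laplacian, integration by parts and the weight $\delta^{1-2\al}$ appear in Guan and Ma \cite{GM}. Their kernel is explicit and even in $x-y$.

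Our main task is to show that $p_N$ is close to an even kernel. Stability of heat kernels under changes of the coefficients has been studied in \cite{CHQZ,KKM}. Here we need an error that is linear in the $L^1$ oscillation of $a$, and Lemma \ref{freeze} provides it. The gain from a square root to a first power in its proof is in the spirit of the Aubin--Nitsche argument. The moment argument in Section 3.3 is borrowed from work on the fractional Calder\'on problem \cite{FGKU}.

For constant coefficients, interior control of the damped beam is treated in \cite{AEI}, and boundary control with $\al=1$ in \cite{AE0,ES}. Hansen \cite{H} used Carleson measures to obtain regularity under fractional damping, and Section 4 follows that approach. Section 5 uses the moment method \cite{FR}, with products centred at each frequency as in \cite{SAI}. The energy with an averaged coefficient in the appendix is the device of Colombini, De Giorgi and Spagnolo \cite{CDS}. For the effect of rough coefficients on the control of undamped waves, see \cite{CZ}.

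\section{Heat kernels and frequency set}

We write $r=\sqrt t$ and $\Gamma_t(z)=t^{-d/2}e^{-c|z|^2/t}$. The positive constants $c,C$ may change from line to line. In Sections 2.1 and 2.2 they depend only on $d$ and $\Lambda$. We often use the inequality $\om_F(kr)\le(1+k)\om_F(r)$, $k>0$.

\subsection{The effect of the boundary}

Let $p$ be $p_N$, extended by zero outside $\Om\times\Om$, and let $P_t=e^{-tA_N}$. Let $\mathcal Q_t$ be the heat semigroup of $-\dv(a\nabla)$ on $\R^d$, with kernel $q$. We use the following standard facts.

\begin{itemize}
\item[(K1)] The kernels are symmetric, non-negative, and continuous in the interior. For $x\in\Om$, $\int p\,dy=\int q\,dy=1$. Also $p_D\le p$ and $p_D\le q$. See \cite{D,O}.
\item[(K2)] (Davies--Gaffney \cite{D2}) For measurable $E,F\subset\Om$,
\[
\int_E\int_Fp(t,x,y)\,dy\,dx\le|E|^{1/2}|F|^{1/2}e^{-\dist(E,F)^2/(4\Lambda t)} .
\]
No regularity of $\Om$ is needed, since $H^1(\Om)$ is stable under multiplication by bounded Lipschitz functions.
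\item[(K3)] (Aronson and Nash; see \cite{St}) We have $q(t,x,y)\le C\Gamma_t(x-y)$. For some $\beta=\beta(d,\Lambda)>0$,
\[
|q(1,z,y)-q(1,z',y)|\le C|z-z'|^\beta\,\Gamma_1(z-y),\qquad|z-z'|\le1 .
\]
\end{itemize}

The number $1-\int p_D(t,x,y)dy$ is the probability that the diffusion with kernel $q$, started at $x$, leaves $\Om$ by time $t$. By the strong Markov property it is at most $2\sup_{\tau\le t,\,z}\int_{|y-z|\ge\delta(x)/2}q(\tau,z,y)dy$. Hence (K1) and (K3) give, for $x\in\Om$,
\begin{equation}\label{exit}
\int_{\R^d}|p-q|(t,x,y)\,dy\le2\Big(1-\int_\Om p_D(t,x,y)\,dy\Big)\le Ce^{-c\delta(x)^2/t}.
\end{equation}

\begin{lemma}\label{bdry}
A) There is a constant $C_\Om$ such that $\int_\Om\int_\Om|x-y|^2p(t,x,y)\,dy\,dx\le C_\Om t$ for all $t>0$.

B) Let $E\subset\Om$ be measurable, and let $E_r=\{x\in\R^d:\dist(x,E)\le\sqrt d\,r\}$. Then
\[
\int_E\int_{\R^d}|x-y|\,|p-q|(t,x,y)\,dy\,dx\le Cr\int_{E_r}e^{-c\delta(x)^2/t}\,dx .
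\]
Moreover, the left side is $o(r)$ as $t\to0$.
\end{lemma}

\noindent Proof: Tile $\R^d$ by cubes of side $r$. For each cube $Q$, apply (K2) to $Q$ and its translates, and apply (K3) to $q$. This gives
\begin{equation}\label{second}
\int_{Q\cap\Om}\int_{\R^d}|x-y|^2(p+q)\,dy\,dx\le Ct|Q|\sum_{k\in\mathbb Z^d}(1+|k|)^2e^{-c|k|^2}\le Ct|Q| .
\end{equation}
Summing over the cubes that meet $\Om$ proves A for $t\le1$. For $t>1$, part A holds because $\Om$ is bounded.

By \eqref{exit}, \eqref{second} and the Cauchy--Schwarz inequality,
\[
\int_{Q\cap\Om}\int|x-y|\,|p-q|\,dy\,dx\le Cr|Q|e^{-c\inf_Q\delta^2/t}\le Cr\int_Qe^{-c\delta^2/t}dx,
\]
since $\delta^2\le2\inf_Q\delta^2+2dt$ on $Q$. Summing over the cubes that meet $E$ gives the inequality in B. If instead we apply Cauchy--Schwarz on all of $\Om$, we obtain for $t\le1$ the bound $C_\Om r(\int_\Om e^{-c\delta^2/t}dx)^{1/2}$. This is $o(r)$, because $\delta>0$ in $\Om$. $\Box$

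\subsection{Freezing the coefficients}

For a constant matrix $b$, let $G^b_t(z)=(4\pi t)^{-d/2}(\det b)^{-1/2}e^{-b^{-1}z\cdot z/(4t)}$. This is the heat kernel of $-\dv(b\nabla)$, and it is even in $z$.

\begin{lemma}\label{freeze}
For every $t>0$,
\[
D(t):=\int_\Om\int_{\R^d}\Big(1+\frac{|x-y|}{\sqrt t}\Big)\big|q(t,x,y)-G_t^{a(x)}(x-y)\big|\,dy\,dx\le C\,\om_a(\sqrt t).
\]
\end{lemma}

\noindent Proof: Put $\br z=1+|z|$, so that $\br{z+z'}\le\br z\br{z'}$. Let
\[
\theta(x)=\int_{\R^d}|a(y)-a(x)|e^{-|y-x|}\,dy .
\]
Then $\int_{\R^d}\theta\le C\om_a(1)$.

\emph{Step 1: smooth initial data.} Let $\phi$ be smooth and real, with $|\pa^\nu\phi(z)|\le Ke^{-2|z|}$ for $|\nu|\le3$. Fix $x\in\R^d$, and put $b=a(x)$ and $\phi_x=\phi(\cdot-x)$. We claim that
\begin{equation}\label{smooth}
\int_{\R^d}\br{y-x}\,\big|\mathcal Q_1\phi_x-G_1^b*\phi_x\big|(y)\,dy\le CK\theta(x).
\end{equation}

We may assume $K=1$ and $x=0$, and we write $\theta=\theta(0)$. For $0\le\tau\le1$ set
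\[
h=G^b_\tau*\phi,\qquad v=\mathcal Q_\tau\phi-h,\qquad H=(a-b)\nabla h,\qquad\Phi=a\nabla v+H .
\]
Then $v(0)=0$ and $v_\tau=\dv\Phi$. By the spectral theorem, $v\in C([0,1];H^1)\cap C^1((0,1];H^1)$. We have $|\nabla h|+|\nabla h_\tau|\le Ce^{-2|y|}$ and $|a-b|^2\le C|a-b|$. Therefore
\[
\int e^{2|y|}(|H|^2+|H_\tau|^2)\,dy\le C\theta .
\]
Let $\psi=\min(|y|,N)$ and $Y(\tau)=\int e^{2\psi}a^{-1}\Phi\cdot\Phi\,dy$. Then $Y(0)\le C\theta$. Testing $v_\tau=\dv\Phi$ with $e^{2\psi}v_\tau$, we find
\[
\tfrac12Y'=\int e^{2\psi}\Phi\cdot(\nabla v_\tau+a^{-1}H_\tau)
=\int e^{2\psi}\big(-v_\tau^2-2v_\tau\Phi\cdot\nabla\psi+\Phi\cdot a^{-1}H_\tau\big)\le CY+C\theta .
\]
Apply Gronwall's inequality and let $N\to\infty$. This gives $\int e^{2|y|}|\nabla v|^2dy\le C\theta$ for $0\le\tau\le1$.

Now write the equation with constant coefficients:
\[
v_\tau-\dv(b\nabla v)=\dv F,\qquad F=(a-b)(\nabla h+\nabla v).
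\]
By Cauchy--Schwarz,
\[
\int\br y|F|\,dy\le C\theta+\Big(\int\br y^2e^{-2|y|}|a-b|^2dy\Big)^{1/2}\Big(\int e^{2|y|}|\nabla v|^2dy\Big)^{1/2}\le C\theta .
\]
Duhamel's formula gives $v(1)=\int_0^1\nabla G^b_{1-\tau}*F(\tau)\,d\tau$. Since $\int\br z|\nabla G_\tau^b|\,dz\le C\tau^{-1/2}$ for $\tau\le1$, \eqref{smooth} follows.

\emph{Step 2: a recursion between scales.} For kernels $k,l$ put
\[
(k\circ l)(x,y)=\int_{\R^d}k(x,z)l(z,y)\,dz,\qquad\|k\|=\int_\Om\int_{\R^d}\br{x-y}|k(x,y)|\,dy\,dx .
\]
Then $\|k\circ l\|\le\|k\|\,\|l\|_*$, where $\|l\|_*=\sup_z\int\br{z-y}|l(z,y)|\,dy$.

Write $q_t=q(t,\cdot,\cdot)$ and $e_t(x,y)=q_t(x,y)-G_t^{a(x)}(x-y)$. The semigroup property gives $e_2=e_1\circ q_1+k$, where $k(x,\cdot)$ is the difference in \eqref{smooth} for $\phi=G_1^{a(x)}$. Hence $\|k\|\le C\om_a(1)$.

Let $\zeta\ge0$ be smooth and even, with integral one and support in $B(0,\eta)$, $\eta\le1$. We identify $\zeta$ with the kernel $\zeta(x-y)$. By (K3), the kernel $l=q_1-\zeta\circ q_1$ satisfies $\|l\|_*\le C\eta^\beta$. Fix $\eta$ and $\zeta$, depending only on $d$ and $\Lambda$, so that $\|l\|_*\le1/2$. We have
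\[
(e_1\circ\zeta)(x,y)=\big(\mathcal Q_1\zeta_y-G_1^{a(y)}*\zeta_y\big)(x)+\big((G_1^{a(y)}-G_1^{a(x)})*\zeta\big)(x-y).
\]
For the first term, use \eqref{smooth} with centre $y$ and integrate over $y\in\R^d$. The second term is bounded by $C|a(x)-a(y)|\Gamma_1(x-y)$. Thus $\|e_1\circ\zeta\|\le C\om_a(1)$.

Since $e_2=e_1\circ l+(e_1\circ\zeta)\circ q_1+k$ and $\|q_1\|_*\le C$, we conclude that
\[
D(2)\le\|e_2\|\le\tfrac12D(1)+C\om_a(1).
\]
Apply this to the coefficient $a(r\,\cdot)$ and the set $\Om/r$, and multiply by $r^d$. The result is
\[
D(2t)\le\tfrac12D(t)+C\om_a(\sqrt t).
\]
By (K3), $D(t)\le C|\Om|$ for all $t$. Iteration therefore gives $D(t)\le2^{-n}C|\Om|+2C\om_a(\sqrt t)$ for every $n$, which proves the lemma. $\Box$

\subsection{Frequency set for the beam}

Here $\Om=(0,\pi)$. By the min-max principle, $\Lambda^{-1}n^2\le\mu_n\le\Lambda n^2$. Uniqueness for the Cauchy problem gives $\f_n(\pi)\ne0$. The frequencies of \eqref{modes} are the roots of
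\[
\chi_n(z)=z^2+\rho\mu_n^\al z+\mu_n^2,\qquad n\ge0 .
\]
Only $\chi_0$ vanishes at $0$. If $1\le m<n$, then $\chi_n-\chi_m$ vanishes only at
\[
\la=-\frac{\mu_n^2-\mu_m^2}{\rho(\mu_n^\al-\mu_m^\al)}<0 .
\]
Substitution shows that $\chi_m(\la)=0$ exactly when $\rho=\rho_{mn}$. So two of the $\chi_n$ share a root if and only if $\rho\in\mathcal R$. A shared root is real, which gives $\rho_{mn}\ge2\mu_n^{1-\al}$. No three of the $\chi_n$ share a root, since $\mu\mapsto\la^2+\rho\la\mu^\al+\mu^2$ is strictly convex for $\la<0$.

As $\al<1$, we can fix $n_0\ge1$ such that for $n\ge n_0$ the roots of $\chi_n$ are
\[
\la_n^\pm=-\sigma_n\pm i\tau_n,\qquad\sigma_n=\rho\mu_n^\al/2,\qquad\tau_n\ge\mu_n/2\ge1 .
\]
We call these the \emph{high} frequencies. They satisfy $|\la_n^\pm|=\mu_n$, so for any choice of signs
\begin{equation}\label{gap}
|\la_j^\pm-\la_n^\pm|\ge|\mu_j-\mu_n|,\qquad j,n\ge n_0 .
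\end{equation}
The remaining, \emph{low}, frequencies are finite in number and lie at a positive distance from the high ones.

For rough $a$ we use the following lemma in place of a gap condition. It is proved in the appendix.

\begin{lemma}\label{spec}
For $n\ge1$ put $W_n=1+\sqrt{\mu_n}\,\om_a(1/\sqrt{\mu_n})$. Then $e^{-CW_n}\le|\f_n(\pi)|\le e^{CW_n}$, and
\[
\Pi_n(R):=\prod_{j\ne n}\Big(1+\frac{R^2}{(\mu_j-\mu_n)^2}\Big)\le e^{CW_n+C\sqrt R},\qquad R\ge0 .
\]
\end{lemma}

\section{Proofs of Theorems \ref{main}--\ref{sharp}}

We may assume that the functions involved are real. We write $L_\ep=L^N_\ep$, and set
\[
T_{t,\ep}u(x)=\int_{|x-y|\ge\ep}(u(x)-u(y))p(t,x,y)\,dy,\qquad M_tu=\sup_{\ep\ge0}|T_{t,\ep}u| .
\]
Thus $T_{t,0}u=u-P_tu$, and $\|M_tu\|_{L^1(\Om)}\le2\|u\|_{L^1(\Om)}$. We also use the truncations in time,
\[
S^j_\ep u=c_\al\int_{\ep^2}^\infty(u-e^{-tA_j}u)\frac{dt}{t^{1+\al}} .
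\]
Each $S^j_\ep$ is bounded and self-adjoint on $L^2(\Om)$. Since $\mu^\al=c_\al\int_0^\infty(1-e^{-t\mu})t^{-1-\al}dt$, we have $S^j_\ep w\to A_j^\al w$ in $L^2$ for $w\in\Dom(A_j^\al)$. Therefore
\begin{equation}\label{sym}
\lim_{\ep\to0}\int_\Om w\,S_\ep^ju=\int_\Om u\,A_j^\al w,\qquad u\in L^2(\Om),\quad w\in\Dom(A_j^\al).
\end{equation}
So it suffices to show that $L^j_\ep u$ and $S^j_\ep u$ have a common limit in $L^1(\Om)$, with the weight $\delta$ if $j=D$.

\subsection{Proof of Theorem \ref{main}}

Constants may now depend on $u,\Om,\al$. By Lemma \ref{bdry}A,
\begin{equation}\label{tail}
\iint_{|x-y|\ge\ep}|u(x)-u(y)|\,p(t,x,y)\,dy\,dx\le C\min(t/\ep,1).
\end{equation}
Hence Fubini's theorem gives $L_\ep u=c_\al\int_0^\infty T_{t,\ep}u\;t^{-1-\al}dt$ for $\ep>0$.

Since $G_t^{a(x)}$ is even,
\begin{equation}\label{split}
\begin{split}
M_tu(x)\le{}&\int_{\R^d}|u(x)-u(y)|\,\big|p(t,x,y)-G_t^{a(x)}(x-y)\big|\,dy\\
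&+C\int_{\R^d}|u(x+z)-2u(x)+u(x-z)|\,\Gamma_t(z)\,dz .
\end{split}
\end{equation}
The second difference equals $\int_0^1z\cdot(\nabla u(x+\tau z)-\nabla u(x+\tau z-z))\,d\tau$. Its $L^1$ norm in $x$ is at most $|z|\om_{\nabla u}(|z|)$. So the second term of \eqref{split} has $L^1$ norm at most $Cr\om_{\nabla u}(r)$.

In the first term we use $|u(x)-u(y)|\le C|x-y|$ and Lemmas \ref{bdry} and \ref{freeze}. If $B$ is a fixed large ball, we obtain
\begin{equation}\label{key}
\|M_tu\|_{L^1(\Om)}\le Cr\Big(\int_Be^{-c\delta^2/t}dx+\om_a(r)+\om_{\nabla u}(r)\Big),\qquad t\le1 .
\end{equation}
Both moduli tend to zero, because $a-I$ and $\nabla u$ are integrable. By the last assertion of Lemma \ref{bdry}, we therefore have, without using \eqref{H},
\begin{equation}\label{little}
\|M_tu\|_{L^1(\Om)}=o(\sqrt t)\qquad\text{as }t\to0 .
\end{equation}

\emph{Part A for $\al\ne1/2$.} We claim that
\begin{equation}\label{dom}
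\int_0^\infty\|M_tu\|_{L^1(\Om)}\frac{dt}{t^{1+\al}}<\infty .
\end{equation}
For $\al<1/2$ this follows from \eqref{little}. For $\al>1/2$ we have $\int_0^\infty t^{-1/2-\al}e^{-c\delta^2/t}dt=C\delta^{1-2\al}$. So \eqref{key} bounds the integral over $(0,1)$ by
\[
C\Big(\int_B\delta^{1-2\al}dx+[a]_\al+[\nabla u]_\al\Big),
\]
which is finite by \eqref{H}.

For fixed $t$, $T_{t,\ep}u\to u-P_tu$ pointwise as $\ep\to0$. By \eqref{dom} and dominated convergence, both $L_\ep u$ and $S^N_\ep u$ converge almost everywhere and in $L^1(\Om)$ to
\begin{equation}\label{boch}
\tilde A_N^\al u=c_\al\int_0^\infty(u-P_tu)\frac{dt}{t^{1+\al}} .
\end{equation}
Now \eqref{sym} gives \eqref{ibp}.

\emph{Part A for $\al=1/2$.} Here $u\in H^1(\Om)=\Dom(A_N^{1/2})$, so $S^N_\ep u$ converges in $L^2(\Om)$, and hence in $L^1(\Om)$. The substitution $t=\ep^2\tau$ gives
\[
\|L_\ep u-S^N_\ep u\|_{L^1}\le c_{1/2}\int_0^\infty E_\ep(\tau)\frac{d\tau}{\tau^{3/2}},\qquad
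E_\ep(\tau)=\frac1\ep\big\|T_{\ep^2\tau,\ep}u-1_{\{\tau>1\}}T_{\ep^2\tau,0}u\big\|_{L^1}.
\]
By \eqref{little}, $E_\ep(\tau)\to0$ for each $\tau$. For $\tau\le1$, \eqref{tail} gives $E_\ep(\tau)\le C\tau$. For $\tau>1$ only the points with $|x-y|<\ep$ contribute, so $E_\ep(\tau)\le C$. Dominated convergence shows that $L_\ep u-S^N_\ep u\to0$ in $L^1(\Om)$, and \eqref{sym} applies again.

\emph{Part B.} By (K1) and \eqref{exit}, $J_N-J_D\ge0$ and
\[
\int_\Om(J_N-J_D)(x,y)\,dy=\kappa_D(x)\le C\delta(x)^{-2\al}.
\]
It follows that $L_\ep^Du-L^N_\ep u$ and $S_\ep^Du-S_\ep^Nu$ both converge pointwise to $\int_\Om u(y)(J_N-J_D)(x,y)\,dy$. Both are bounded by $3\|u\|_\infty\kappa_D$. Also $\delta\kappa_D\le C\delta^{1-2\al}$, which is integrable on $\Om$ under our hypotheses. By part A and dominated convergence, $\delta L_\ep^Du$ and $\delta S_\ep^Du$ have a common limit in $L^1(\Om)$. Since $w/\delta$ is bounded, \eqref{sym} gives \eqref{ibp}. $\Box$

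\subsection{Proof of Theorem \ref{hold}}

Let $t\le1$. For H\"older coefficients, Schauder estimates and (K3) give $|\nabla_zq(t,z,y)|\le Ct^{-1/2}\Gamma_t(z-y)$; see \cite{Au}. With $b=a(x)$, Duhamel's formula reads
\[
q(t,x,y)-G_t^b(x-y)=-\int_0^t\!\!\int_{\R^d}\nabla_zq(t-\tau,z,y)\cdot(a(z)-b)\nabla G_\tau^b(z-x)\,dz\,d\tau .
\]
Here $|a(z)-b|\,|\nabla G_\tau^b(z-x)|\le C\tau^{(\gamma-1)/2}\Gamma_\tau(z-x)$. Hence
\begin{equation}\label{levi}
|q(t,x,y)-G_t^{a(x)}(x-y)|\le Cr^\gamma\,\Gamma_t(x-y).
\end{equation}

\emph{Part A.} By \eqref{exit} and (K3), Fubini's theorem applies to $L_\ep u(x)$ at every $x\in\Om$. By \eqref{split}, \eqref{exit} and \eqref{levi},
\[
M_tu(x)\le C\big(t^{(1+\gamma)/2}+e^{-c\delta(x)^2/t}\big),\qquad t\le1 .
\]
Also $M_tu\le2\|u\|_\infty$ for all $t$. Since $(1+\gamma)/2>\al$, these bounds are integrable against $t^{-1-\al}dt$, locally uniformly in $\Om$. Thus \eqref{boch} holds at every point. Its right side is continuous because each $P_tu$ is.

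\emph{Part B.} On a Lipschitz domain, $p(t,x,y)\le C\Gamma_t(x-y)$ for $t\le1$, and $p\le C$ for $t\ge1$ \cite[Section 3.2]{D}. So $J_N\le C|x-y|^{-d-2\al}$. This justifies the use of Fubini's theorem for $\ep>0$, and it remains to prove \eqref{dom}. For $\al<1/2$, the integral in \eqref{dom} is at most $C\iint|u(x)-u(y)|\,|x-y|^{-d-2\al}\,dy\,dx$, which is finite.

Let $\al\ge1/2$ and $t\le1$. We first show that
\begin{equation}\label{ptw}
|p-q|(t,x,y)\le Ce^{-c\delta(x)^2/t}\,\Gamma_t(x-y),\qquad x\in\Om,\quad y\in\R^d .
\end{equation}
If $|x-y|\ge\delta(x)/2$, this follows from the Gaussian bounds for $p$ and $q$. Otherwise $y\in\Om$ and $\delta(y)\ge\delta(x)/2$. In that case write
\[
p_t-q_t=(p_{t/2}-q_{t/2})\circ p_{t/2}+q_{t/2}\circ(p_{t/2}-q_{t/2}).
\]
By symmetry and \eqref{exit}, this is bounded by $Ct^{-d/2}e^{-c\delta(x)^2/t}$. This implies \eqref{ptw}, because $|x-y|<\delta(x)/2$.

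We have $|u(x)-u(x+z)|\le|z|\int_0^1|\nabla u(x+\tau z)|\,d\tau$ and $\delta(x+\tau z)^2\le2\delta(x)^2+2|z|^2$. Thus \eqref{split}, \eqref{levi} and \eqref{ptw} give
\[
\|M_tu\|_{L^1(\Om)}\le Cr\Big(r^\gamma+\om_{\nabla u}(r)+\int_{\R^d}|\nabla u|\,e^{-c\delta^2/t}\,dx\Big).
\]
Since $\pa\Om$ is Lipschitz, $\int_{\{\delta<\ell\}}|F|\le C\ell\|F\|_{W^{1,1}(\R^d)}$ for all $\ell>0$. Take $F$ to be $\nabla u$ mollified at scale $\ell$. Then $\|F-\nabla u\|_1+\ell\|\nabla F\|_1\le C\om_{\nabla u}(\ell)$, and so
\[
\int_{\{\delta<\ell\}}|\nabla u|\le C(\ell+\om_{\nabla u}(\ell)).
\]
Summing over the layers $(k-1)r\le\delta<kr$, we get $\|M_tu\|_{L^1(\Om)}\le Cr(r^\gamma+\om_{\nabla u}(r))$. Our hypotheses give $\gamma>2\al-1$ and $[\nabla u]_\al<\infty$, so \eqref{dom} holds. $\Box$

\subsection{Proof of Theorem \ref{sharp}, part A}

The ``if'' statement is contained in Theorem \ref{main}. For the converse, let $V=(\tilde A_N^\al x_i)_{i=1}^d$. By the proof of Theorem \ref{hold}A,
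\[
V(x)=c_\al\int_0^\infty m(t,x)\frac{dt}{t^{1+\al}},\qquad m(t,x)=\int_\Om(x-y)p(t,x,y)\,dy .
\]
We claim that there is $\eta\in(0,1)$ such that
\begin{equation}\label{low}
\int_{\Om\cap B(\xi,\ell)\cap\{\delta>\eta\ell\}}|V|\,dx\ge\eta\,\ell^{\,d+1-2\al},\qquad\xi\in\pa\Om,\quad0<\ell\le r_0 .
\end{equation}

Assume this for the moment. Let $\ell_i=2^{-i}r_0$, and choose a maximal $\ell_i$-separated subset of $\pa\Om$. It has at least $c\,\ell_i^{-d}|\{\delta<\ell_i\}|$ points, and the balls of radius $\ell_i$ around them have bounded overlap. The layers $\{\eta\ell_i<\delta<\ell_i\}$ also have bounded overlap. Summing \eqref{low}, we find
\[
\sum_{i\ge0}\ell_i^{1-2\al}\,|\{\delta<\ell_i\}|\le C\|V\|_{L^1(\Om)} .
\]
So $V\in L^1(\Om)$ implies $|\pa\Om|=0$ and $\delta^{1-2\al}\in L^1_{\rm loc}(\R^d)$.

We prove \eqref{low} by contradiction. Suppose it fails for $\eta=1/k$ at $(\xi_k,\ell_k)$. Put $\Om_k=(\Om-\xi_k)/\ell_k$ and $B_1=B(0,1)$, and let $\delta_k,m_k,V_k$ correspond to $\Om_k$. By scaling,
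\begin{equation}\label{small}
\int_{\Om_k\cap B_1\cap\{\delta_k>1/k\}}|V_k|\,dx<1/k .
\end{equation}

\emph{Step 1: the limit set.} Let $\tilde\delta_k$ equal $\delta_k$ in $\Om_k$ and $-\delta_k$ elsewhere. These functions are $1$-Lipschitz and vanish at $0$, so a subsequence converges locally uniformly to some $\tilde\delta$.

Let $\tilde\delta(z)=0$ and $\ell\le1$. By the corkscrew condition, $\overline{B(z,\ell)}$ contains a point where $\tilde\delta\ge c_0\ell$ and a point where $\tilde\delta\le-c_0\ell$. Hence $\{\tilde\delta=0\}$ has no density points, and so has measure zero. For $U=B_1\cap\{\tilde\delta>0\}$ we obtain
\begin{equation}\label{U}
1_{\Om_k}\to1_U\ \text{ a.e. in }B_1,\qquad0<|U|<|B_1| .
\end{equation}

\emph{Step 2: $m_k$ tends to zero in $U$.} Fix $\sigma\in(1/2,\al)$. For compact $K\subset U$ and all large $k$, we claim that
\begin{equation}\label{mk}
\|m_k(t)\|_{L^1(K)}\le C_Ke^{-c_K/t}\quad(t\le1),\qquad\|m_k(t)\|_{L^1(K)}\le Ct^\sigma\quad(t\ge1).
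\end{equation}
The first bound follows from Lemma \ref{bdry}B, whose constants do not depend on the open set, since $\int(x-y)q\,dy=0$ for $a=I$. For the second, the points with $|y|\le4t^\sigma$ contribute at most $Ct^\sigma$. By (K2), an annulus $R<|y|\le2R$ with $R\ge4t^\sigma$ contributes at most
\[
CR^{1+d/2}e^{-cR^2/t}\le CR^{1+d/2}\exp(-cR^{2-1/\sigma}).
\]
The sum of these terms over dyadic $R$ is bounded, which proves \eqref{mk}.

Each $m_k$ solves the heat equation in $(0,\infty)\times\Om_k$. By interior estimates, a subsequence converges in $C^\infty_{\rm loc}((0,\infty)\times U)$ to a solution $m_\infty$ that obeys \eqref{mk}. For $\phi\in C_c^\infty(U)$ put $h_\phi(t)=\int m_\infty(t,x)\phi(x)\,dx$. By \eqref{small}, \eqref{mk} and dominated convergence,
\[
\int_0^\infty h_\phi(t)\,t^{-1-\al}\,dt=0 .
\]
Apply this to $\Delta^n\phi$. Since $h_{\Delta^n\phi}=h_\phi^{(n)}$, we may integrate by parts $n$ times, and \eqref{mk} shows that there are no boundary terms. Thus $\int_0^\infty h_\phi(t)t^{-1-\al-n}dt=0$ for all $n\ge0$.

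The function $z\mapsto\int_0^\infty h_\phi(t)e^{-z/t}t^{-1-\al}dt$ is holomorphic in a half-plane $\Re z>-c$, and all its derivatives vanish at $0$. So it is identically zero. By uniqueness for the Laplace transform, $h_\phi=0$. Therefore $m_\infty=0$.

\emph{Step 3: the contradiction.} Let $v_k$ be the $i$th component of $m_k$. Then $v_k(0)=0$, and the weak form of the Neumann heat equation gives
\begin{equation}\label{weak}
\int_{\Om_k}\big(\phi\,\pa_tv_k+\nabla v_k\cdot\nabla\phi\big)\,dx=\int_{\Om_k}\pa_i\phi\,dx,\qquad\phi\in H^1(\Om_k).
\end{equation}
The choice $\phi=v_ke^{-|x|}$ yields
\[
\frac d{dt}\int_{\Om_k}v_k^2e^{-|x|}+\int_{\Om_k}|\nabla v_k|^2e^{-|x|}\le C+C\int_{\Om_k}v_k^2e^{-|x|},
\]
with $C$ independent of $k$. Hence $v_k$ and $\nabla v_k$, each extended by zero, are bounded in $L^2((0,1)\times B_1)$. By \eqref{U} and Step 2 they tend to zero almost everywhere there, and therefore in $L^1$.

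Now take $\phi\in C_c^\infty(B_1)$ in \eqref{weak}, integrate against a function in $C_c^\infty(0,1)$ with integral one, and let $k\to\infty$. We get $\int_U\pa_i\phi\,dx=0$ for all such $\phi$ and all $i$. So $1_U$ is constant in $B_1$, contrary to \eqref{U}. $\Box$

\subsection{Proof of Theorem \ref{sharp}, part B}

Taking $w=1$ shows that $h$ has mean zero. For $\la>0$ let $v_\la=(\la+A_N)^{-1}h$, which also has mean zero, and let $F_\la=1_{(0,\pi)}av_\la'$. Then $F_\la\in W^{1,1}(\R)$, and $F_\la'=\la v_\la-h$ on $(0,\pi)$. Since $P_t$ is a strongly continuous contraction semigroup on $L^1$,
\[
\|v_\la\|_1\le\|h\|_1/\la,\qquad\|F_\la\|_1\le\pi\|F_\la'\|_1\le2\pi\|h\|_1,\qquad\lim_{\la\to\infty}\|F_\la'\|_1=0 .
\]

Divide $(0,\pi)$ into equal intervals $I$ of length $\ell$. On each of them, either $F_\la$ has a zero, or $v_\la$ is monotone with $|v_\la'|\ge\Lambda^{-1}\inf_I|F_\la|$. In both cases $\inf_I|F_\la|\le4\Lambda\ell^{-2}\|v_\la\|_{L^1(I)}$. Hence
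\[
\|F_\la\|_1\le4\Lambda\ell^{-1}\|v_\la\|_1+\ell\|F_\la'\|_1 .
\]
Choosing $\ell\sim K\la^{-1/2}$ with $K$ arbitrarily large, we see that $\|F_\la\|_1=o(\la^{-1/2})$ as $\la\to\infty$.

As $1/2<\al<1$, the integral $\frac{\sin\pi\al}\pi\int_0^\infty\la^{-\al}v_\la\,d\la$ converges in $W^{1,1}(0,\pi)$. For $n\ge1$ its $n$th Fourier coefficient is $\mu_n^{-\al}\int h\f_n=\int u\f_n$. So it differs from $u$ by a constant, and $F=\frac{\sin\pi\al}\pi\int_0^\infty\la^{-\al}F_\la\,d\la$. Consequently
\[
\om_F(r)\le r\int_0^{r^{-2}}\la^{-\al}\|F_\la'\|_1\,d\la+2\int_{r^{-2}}^\infty\la^{-\al}\|F_\la\|_1\,d\la=o(r^{2\al-1}).\qquad\Box
\]

\section{Well-posedness for the damped beam}

{\bf Proof of Theorem \ref{wp}.} The finitely many modes $n<n_0$ are plainly bounded in $C^1[0,T]$ by the norm of the control. For the others, part B follows from part A on dividing by $-\mu_n$. So let $g=0$. For $n\ge n_0$, variation of constants gives
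\[
|u_n(t)|+\mu_n^{-1}|u_n'(t)|\le C|\f_n(\pi)|\sum_\pm\Big|\int_0^te^{\la_n^\pm\tau}f(t-\tau)\,d\tau\Big| .
\]

We use Carleson's embedding theorem \cite{Ga}. Suppose that a measure $\nu$ on the left half-plane satisfies $\nu(S)\le C\ell$ for every box $S=\{-\ell\le\Re z<0,\ |\Im z-y|\le\ell\}$. Then $h\mapsto\int_0^\infty e^{z\tau}h(\tau)d\tau$ is bounded from $L^2(0,\infty)$ to $L^2(\nu)$.

Let $\nu$ have mass $\mu_n^s\f_n(\pi)^2$ at each $\la_n^\pm$, $n\ge n_0$. If the box condition holds, then the high part of $(u(t),u_t(t))\in X^s\times X^{s-2}$ is a fixed bounded linear function of $1_{(0,t)}f(t-\cdot)\in L^2(0,\infty)$. This gives both the estimate and continuity in $t$. In checking the condition we may assume $\ell\ge\sigma_{n_0}$, since smaller boxes have measure zero.

First let $s=\al-1/2$. Apply the inequality $|v(\pi)|^2\le C\|v\|_{L^2}\|v\|_{H^1}$ to $v=\sum_{\mu_n\le\mu}\f_n(\pi)\f_n$. This gives
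\[
\sum_{\mu_n\le\mu}\f_n(\pi)^2\le C\sqrt\mu,\qquad\mu\ge1 .
\]
By dyadic summation, $\sum_{\mu_{n_0}\le\mu_n\le\mu}\mu_n^s\f_n(\pi)^2\le C\mu^\al$. Since $\la_n^\pm\in S$ forces $\mu_n^\al\le2\ell/\rho$, we get $\nu(S)\le C\ell$.

Next let $a$ have bounded variation, and let $s=0$. Then $W_n\le C$, so $|\f_n(\pi)|\le C$ by Lemma \ref{spec}. Suppose that $S$ contains a frequency of index $n$, and frequencies of $N$ other indices $j$. By \eqref{gap}, these indices satisfy $|\mu_j-\mu_n|\le3\ell$. Hence $2^N\le\Pi_n(3\ell)\le e^{C+C\sqrt\ell}$, and $\nu(S)\le C(N+1)\le C\ell$. $\Box$

\section{Null-controllability results}

{\bf Proof of Theorem \ref{nc}.} Write $\hat f(z)=\int_0^Te^{-zt}f(t)\,dt$. Integrating \eqref{modes} against $e^{-zt}$ gives
\[
e^{-zT}\big(u_n'(T)+(z+\rho\mu_n^\al)u_n(T)\big)+\chi_n(z)\hat u_n(z)=\Theta_n(z),
\]
where
\[
\Theta_n(z)=\f_n(\pi)\big(\mu_n\hat f(z)-\hat g(z)\big)+u_n^1+(z+\rho\mu_n^\al)u_n^0 .
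\]
A polynomial of degree at most one with two zeros vanishes identically. So $u(T)=u_t(T)=0$ if and only if
\begin{equation}\label{mom}
\Theta_n\text{ vanishes at the roots of }\chi_n,\text{ with multiplicity, for every }n\ge0 .
\end{equation}

\emph{Necessity in A and B.} Let $\rho=\rho_{mn}$, let $\la$ be the common root of $\chi_m$ and $\chi_n$, and take $(u^0,u^1)=(0,\f_m)$. If only one control is used, then $\Theta_n(\la)=0$ forces its transform to vanish at $\la$. But then $\Theta_m(\la)=1$, so \eqref{mom} fails.

\emph{Sufficiency: high frequencies.} We have $W_n=o(\sigma_n)$. For $\al<1/2$ this is our hypothesis on $a$, and for $\al\ge1/2$ it follows from $\om_a(r)\to0$.

For a high frequency $\la=\la_n^\pm$ define
\[
F_\la(z)=\prod_{\la'\ne\la}\Big(1-\frac{(z-\la)^2}{(\la'-\la)^2}\Big),
\]
where $\la'$ runs over all the other frequencies, with multiplicity. Put $R=|z-\la|$. The low frequencies and $\bar\la$ are at a distance from $\la$ that is bounded below. By \eqref{gap} and Lemma \ref{spec},
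\[
|F_\la(z)|\le C(1+R^2)^{2n_0+1}\,\Pi_n(R)^2\le e^{CW_n+C\sqrt R}.
\]

Choose $\psi\in C_c^\infty(T/2,T)$ with $\psi\ge0$, $\int\psi=1$, and $|\hat\psi(iy)|\le Ce^{-|y|^{2/3}}$ for real $y$. A Gevrey bump function of order $4/3$ has this decay. We take its support so short that $\hat\psi$ does not vanish at any low frequency. Set
\[
E_\la(z)=F_\la(z)\,\frac{\hat\psi(z-i\Im\la)}{\hat\psi(-\sigma_n)} .
\]
Then $E_\la(\la)=1$, and $E_\la$ vanishes at all the other frequencies, with multiplicity.

We have $\hat\psi(-\sigma_n)\ge e^{\sigma_nT/2}$. For $z=iy$ we have $R\le\sigma_n+|y-\Im\la|$, so $E_\la$ is square integrable on the imaginary axis. Also $F_\la$ has exponential type zero. By the theorems of Paley--Wiener and Plancherel, $E_\la=\hat e_\la$ for some $e_\la\in L^2(0,T)$, and
\[
\|e_\la\|_{L^2}\le C\exp\big(CW_n+C\sqrt{\sigma_n}-\sigma_nT/2\big)\le Ce^{-\sigma_nT/4}.
\]

We use $f$ for the high frequencies in case A, and $g$ in cases B and C. Condition \eqref{mom} prescribes the value $c_\la$ of the transform of this control at $\la$. By Lemma \ref{spec},
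\[
|c_\la|\le C\mu_n^Ce^{CW_n}\|(u^0,u^1)\|_{X^s\times X^{s-2}} .
\]
Since $W_n=o(\sigma_n)$ and $\sigma_n\asymp n^{2\al}$, the series $\sum c_\la e_\la$ converges absolutely in $L^2(0,T)$, with the required bound. It satisfies \eqref{mom} for $n\ge n_0$, and it does not affect the conditions for $n<n_0$.

\emph{Sufficiency: low frequencies.} For a polynomial $P$, consider
\[
P(z)\,\hat\psi(z)\prod_{\la\ \rm high}(1-z/\la).
\]
The product is $O(e^{C\sqrt{|z|}})$, because $|\la_n^\pm|\ge n^2/\Lambda$. So this function is the transform of an element of $L^2(0,T)$. It vanishes at the high frequencies. By Hermite interpolation, $P$ can be chosen to give it arbitrary values and first derivatives at the low frequencies. We add such terms to the controls in use. It remains to check that the finitely many linear conditions \eqref{mom} with $n<n_0$ are solvable.

If $\rho\notin\mathcal R$, the conditions for different $n$ are imposed at different points. They can be met by $g$ alone, since $\f_n(\pi)\ne0$. Those with $n\ge1$ can also be met by $f$ alone, and in case A we have $\Theta_0=0$. This proves A and B.

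For arbitrary $\rho$, a point $\la$ is a root of at most two polynomials, say $\chi_m$ and $\chi_n$. The linear forms $\mu_m\hat f(\la)-\hat g(\la)$ and $\mu_n\hat f(\la)-\hat g(\la)$ are independent, and so are the same forms in $\hat f'(\la),\hat g'(\la)$. So the conditions can be met by the two controls together, which proves C. In every case, real data are also steered to rest by the real parts of the controls. $\Box$

\section{Conclusion}

Formula \eqref{ibp} does not depend on an explicit heat kernel. For Lipschitz $u$ and $\al\le1/2$, its Neumann version holds on every bounded open set and for every measurable elliptic coefficient. For $\al>1/2$, the boundary, the coefficient and $\nabla u$ each have the critical exponent $2\al-1$. Three questions are not settled here.

A) For $\al=1/2$ and general $\Om,a$, we proved convergence of the principal value in $L^1$ only. We do not know whether it also converges almost everywhere.

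B) On an interval, there remains a gap between the sufficient condition $[a]_\al<\infty$ and the necessary condition of Theorem \ref{sharp}B, although the exponents agree.

C) We have not shown that the condition $\om_a(r)=o(r^{1-2\al})$ in Theorem \ref{nc} is optimal.

\section{Appendix}

{\bf Proof of Lemma \ref{spec}.} Let $y(x,\mu)$ solve $-(ay')'=\mu y$ with $y(0)=1$ and $(ay')(0)=0$. The function $\Psi(\mu)=(ay')(\pi,\mu)$ is entire of order at most $1/2$, and its zeros are the $\mu_j$, $j\ge0$. Green's formula gives
\begin{equation}\label{der}
\Psi'(\mu_j)\,y(\pi,\mu_j)=-\int_0^\pi y(x,\mu_j)^2\,dx,
\end{equation}
so the zeros are simple.

Fix $n\ge1$. Put $k_n=\sqrt{\mu_n}$ and $a_n(x)=k_n\int_x^{x+1/k_n}a$. Then $\Lambda^{-1}\le a_n\le\Lambda$ and
\[
\|a_n'\|_{L^1}+k_n\|a-a_n\|_{L^1}\le2W_n .
\]
Let $\mu=k^2$ with $\Re k>0$, and let $Z=ay'/k$. Then $y'=kZ/a$ and $Z'=-ky$. The energy $\mathcal E=a_n|y|^2+|Z|^2$ satisfies
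\[
\mathcal E'=a_n'|y|^2+2k_n\Big(\frac{a_n}a-1\Big)\Re(Z\bar y)+O(|k-k_n|\,\mathcal E).
\]
Since $\mathcal E(0)=a_n(0)$, integration gives
\begin{equation}\label{en}
|\log\mathcal E(x)|\le C(W_n+|k-k_n|),\qquad0\le x\le\pi .
\end{equation}

For $k=k_n$ we have $Z(\pi)=0$ and $\int_0^\pi Z^2/a=\int_0^\pi y^2$. So both $y(\pi)^2$ and $\int_0^\pi y^2$ lie between $e^{-CW_n}$ and $e^{CW_n}$. This proves the bounds for $\f_n(\pi)$. By \eqref{der}, it also gives $|\Psi'(\mu_n)|\ge e^{-CW_n}$.

Hadamard's factorization theorem gives
\[
\Psi(\mu_n+z)=\Psi'(\mu_n)\,z\prod_{j\ne n}\Big(1-\frac z{\mu_j-\mu_n}\Big),
\qquad\text{so}\qquad
\Pi_n(R)^{1/2}=\frac{|\Psi(\mu_n+iR)|}{R\,|\Psi'(\mu_n)|}.
\]
For $k^2=\mu_n+iR$ we have $|k-k_n|=R/|k+k_n|\le\min(R/k_n,\sqrt R)$. If $R\ge k_n$, then $|k|\le CR$. Since $|\Psi(k^2)|\le|k|\,\mathcal E(\pi)^{1/2}$, \eqref{en} yields
\[
\log\Pi_n(R)\le CW_n+C\min(R/k_n,\sqrt R),\qquad R\ge k_n .
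\]
For $R<k_n$ we use $\Pi_n(R)\le\Pi_n(k_n)\le e^{CW_n}$. $\Box$

\begin{thebibliography}{99}
\small

\bibitem{AD} N. Abatangelo and L. Dupaigne, Nonhomogeneous boundary conditions for the spectral fractional Laplacian, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 34 (2017).

\bibitem{APR} H. Antil, J. Pfefferer and S. Rogovs, Fractional operators with inhomogeneous boundary conditions: analysis, control, and discretization, arXiv:1703.05256.

\bibitem{Au} P. Auscher, Regularity theorems and heat kernel for elliptic operators, J. London Math. Soc. 54 (1996).

\bibitem{AE} S. Avdonin and J. Edward, Null-controllability for the beam equation with structural damping. Part 2: Integration by parts for fractional Laplacians and boundary control, arXiv:2606.11433.

\bibitem{AE1} S. Avdonin and J. Edward, A symmetry formula for the spectral fractional Laplacian, and applications to boundary controllability for plate equation with structural damping, arXiv:2606.01383.

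\bibitem{AE0} S. Avdonin and J. Edward, Boundary null-controllability for the beam equation with classical structural damping, arXiv:2605.14371.

\bibitem{AEI} S. Avdonin, J. Edward and S. Ivanov, Null-controllability for the beam equation with structural damping. Part 1. Distributed control, arXiv:2401.14987.

\bibitem{CS} L. Caffarelli and P. R. Stinga, Fractional elliptic equations, Caccioppoli estimates and regularity, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 33 (2016).

\bibitem{CZ} C. Castro and E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, Arch. Ration. Mech. Anal. 164 (2002).

\bibitem{CHQZ} Z.-Q. Chen, Z. Qian, Y. Hu and W. Zheng, Stability and approximations of symmetric diffusion semigroups and kernels, J. Funct. Anal. 152 (1998).

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, Ann. Scuola Norm. Sup. Pisa 6 (1979).

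\bibitem{D} E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

\bibitem{D2} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, J. Anal. Math. 58 (1992).

\bibitem{E} J. Edward, An extension of the spectral fractional Laplacian to non-homogeneous boundary condition on rectangular domains, with application to well-posedness for plate equation with structural damping; cited as reported in \cite{AE,AE1}.

\bibitem{ES} J. Edward and Y. Simpore, Boundary null controllability of weakly coupled structurally damped beams, arXiv:2609.07806.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Ration. Mech. Anal. 43 (1971).

\bibitem{FGKU} A. Feizmohammadi, T. Ghosh, K. Krupchyk and G. Uhlmann, Fractional anisotropic Calder\'on problem on closed Riemannian manifolds, arXiv:2112.03480.

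\bibitem{Ga} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

\bibitem{GM} Q.-Y. Guan and Z.-M. Ma, Reflected symmetric $\al$-stable processes and regional fractional Laplacian, Probab. Theory Related Fields 134 (2006).

\bibitem{H} S. W. Hansen, Optimal regularity results in boundary control of elastic systems with fractional order damping, ESAIM Proc. 8 (2000).

\bibitem{KKM} V. Konakov, A. Kozhina and S. Menozzi, Stability of densities for perturbed diffusions and Markov chains, arXiv:1506.08758.

\bibitem{O} E. M. Ouhabaz, Analysis of Heat Equations on Domains, Princeton University Press, 2005.

\bibitem{SAI} T. I. Seidman, S. A. Avdonin and S. A. Ivanov, The ``window problem'' for series of complex exponentials, J. Fourier Anal. Appl. 6 (2000).

\bibitem{SV} R. Song and Z. Vondra\v cek, Potential theory of subordinate killed Brownian motion in a domain, Probab. Theory Related Fields 125 (2003).

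\bibitem{St} D. W. Stroock, Diffusion semigroups corresponding to uniformly elliptic divergence form operators, S\'eminaire de Probabilit\'es XXII, Lecture Notes in Math. 1321, Springer, 1988.

\end{thebibliography}

\end{document}
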